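# Testing Monotone Distributions with High Confidence: Optimal Sample Complexity in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many samples are needed to decide, with error probability $\delta$, whether a distribution on $[n]^d$ is monotone or $\epsilon$-far from monotone in $L_1$-norm. For each fixed $d$, and for all $n\ge2$ and $0<\epsilon,\delta\le1/3$, the answer is

$$\Theta\left(\frac{\sqrt{n^d\log(1/\delta)}+\log(1/\delta)}{\epsilon^2}+\frac1{\epsilon^2L^3}\left(\frac{\log(1+\epsilon nL^2)}{\epsilon L^2}\right)^d\right),\qquad L=\log\left(2+\frac{n^d}{\log(1/\delta)}\right).$$

At moderate accuracy, monotonicity therefore costs no more than uniformity at any confidence level. At high accuracy, the error probability can be made as small as $\exp(-n^{\Omega(1)})$ for a constant factor more samples. The bound for $d=1$ also holds for unimodality when $\delta\le1/n$.

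**Keywords:** distribution testing, monotone distributions, high-confidence testing, polynomial estimators

## 1. INTRODUCTION

Here are two situations in which a test that errs one time in three is of little use.

(1) A laboratory screens a million lifetime distributions, each of which ought to be decreasing. It wants all the verdicts to be correct, and every observation is expensive.

(2) A program searches for the peak of a distribution by testing monotonicity on both sides of every candidate. One false acceptance spoils the search.

The usual remedy is to repeat the test and take a majority, which multiplies the number of samples by $\log(1/\delta)$. This paper determines the true price of confidence, jointly with the prices of domain size and accuracy.

### 1.1 Summary of our results

Throughout the paper,

$$N=n^d,\quad \ell=\ln(1/\delta),\quad G=2+N/\ell,\quad L=\ln G,\quad K=\frac{\ln(1+\epsilon nL^2)}{\epsilon L^2}.$$

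Theorems 14 and 15 show that the sample complexity of testing monotonicity on $[n]^d$ is

$$m^*=\frac1{\epsilon^2}\left(\ell+\sqrt{N\ell}+\frac{K^d}{L^3}\right),$$

up to a factor depending only on $d$. Three cases illustrate the formula.

- If $\epsilon\ge n^{-1/2}$, it is $\Theta((\sqrt{N\ell}+\ell)/\epsilon^2)$, the cost of testing uniformity.
- If $d=1$ and $\epsilon=n^{-3/4}$, it is $\Theta(\epsilon^{-3}/\log^4n)$ for every $\delta$ between $\exp(-\sqrt n/\log^8n)$ and $1/3$.
- If $\epsilon\le1/(nL^2)$, it is $\Theta((N/L^3+\ell)/\epsilon^2)$, compared with $\Theta((N+\ell)/\epsilon^2)$ for learning an arbitrary distribution.

**The method.** We divide the domain into cells, and check separately that the distribution is nearly flat within cells and that the cell averages are nearly monotone. The second check is made on independent blocks of only $G^{O(1)}$ cells. This gives exponentially small error, and explains why $L$ appears instead of $\log n$.

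Within a block, violations far below the sampling noise must be detected. We magnify them with a polynomial of degree $\Theta(L)$. The polynomial has high degree in coarse, accurate measurements and low degree in fine, noisy ones, which keeps its variance affordable.

The results concern samples. The algorithm takes polynomial rather than sublinear time, and its constants are large.

### 1.2 Related work

Batu, Kumar and Rubinfeld [3] introduced the problem. For constant $\delta$, they gave testers using $O(\epsilon^{-4}\sqrt n\log n)$ samples on $[n]$ and $\tilde O(n^{3/2})\,\mathrm{poly}(1/\epsilon)$ samples on $[n]^2$. Further testers appear in [5, 7]. Acharya, Daskalakis and Kamath [1] obtained

$$O\left(n^{d/2}/\epsilon^2+(d\log n/\epsilon^2)^d/\epsilon^2\right)$$

and showed that the first term is necessary. For fixed $d$, Cheng, Kane and Zheng [8] proved the lower bound

$$\Omega\left(\epsilon^{-2}\log^{-7}(1/\epsilon)\cdot\min\{n,\epsilon^{-1}\log^{-3}(1/\epsilon)\}^d\right).$$

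These last two results are the closest to ours. They leave a polynomial gap even for constant $\delta$.

The optimal dependence on $\delta$ is known for identity [10], and for closeness and independence [9]. For monotonicity we know of no published improvement over repetition and learning.

Several of our ingredients have earlier sources.

- The geometric partition is Birgé's [6].
- Sorting and thresholding come from [11, 4], and comparing pairs at all distance scales comes from [12].
- Unbiased polynomial estimation and moment matching are used in [16, 18], and moment matching is applied to monotonicity in [15, 2, 8]. Our third lower bound sharpens the construction of [8].
- Lemma 8 is related to the sample-splitting statistic of [9] and the Huber statistic of [13].
- The recursion in Lemma 7 adapts the interleaving of amplitude amplification and error reduction that Høyer, Mosca and de Wolf [14] devised for quantum search.

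## 2. PRELIMINARIES

**Definition 1.** A real function on a box in $\mathbb Z^d$ is *monotone* if it is non-increasing in each coordinate. A distribution is *$\epsilon$-monotone* if it is within $L_1$-distance $\epsilon$ of a monotone distribution. An *$(\epsilon,\delta)$-tester* outputs PASS on monotone distributions and FAIL on those that are not $\epsilon$-monotone, each with probability at least $1-\delta$.

**Notation.** Constants, including those hidden in $O(\cdot)$ and $\lesssim$, depend only on $d$. We write $x^+=\max(x,0)$ and $p(C)=\sum_{z\in C}p(z)$. A *line* of a box is a maximal axis-parallel set of its points.

**Poisson sampling.** In a *sample of mean $m$*, the counts of the points $z$ are independent $\mathrm{Poi}(mp(z))$ variables. We write $\hat p(C)$ for the count of $C$ divided by $m$. The following facts are standard.

**Lemma 2.**

*(a) If $X\sim\mathrm{Poi}(\lambda)$, then $\Pr[(\sqrt X-\sqrt\lambda)^2>y]\le2e^{-y}$.*

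*(b) Let $F$ be a function of independent Poisson variables of total mean $\lambda$. If changing one variable by $1$ changes $F$ by at most $\theta\le1$, then $\ln\mathbb Ee^F\le\mathbb EF+\theta^2\lambda$.*

*(c) For $t$ disjoint sets $C$ and $y\le m$, with probability at least $1-e^{-y}$ we have $\sum_C|\hat p(C)-p(C)|\le\sqrt{t/m}+2\sqrt{y/m}$.*

Part (a) follows from the Chernoff bound and $x\ln(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$. Part (b) is the Poisson limit of Bennett's martingale bound for functions of Bernoulli variables. Part (c) follows from (b).

**Disorder.** For $f$ on an interval, let $\mathrm{dis}(f)$ be the $L_1$-distance from $f$ to its non-increasing rearrangement. Sorting is an $L_1$-contraction, so $\mathrm{dis}$ is $2$-Lipschitz. On a box, let $\mathrm{dis}_a(f)$ be the sum of $\mathrm{dis}$ over the lines in direction $a$, and let $\mathrm{dis}=\sum_a\mathrm{dis}_a$.

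**Lemma 3 (cf. [11, 4]).** *Every distribution $p$ on a box is $\mathrm{dis}(p)$-monotone.*

*Proof.* Let $S_a$ sort all lines in direction $a$. It preserves pointwise order between parallel lines, so $S_d\cdots S_1p$ is a monotone distribution. By contraction, its distance from $p$ is at most $\sum_a\|S_ap-p\|_1$. ∎

**Lemma 4.** *Let $f$ be defined on consecutive intervals $I_0,\dots,I_{J+1}$. Put $\Delta_j=\mathrm{dis}(f|_{I_j\cup I_{j+1}})$ and $\Delta=\sum_j\Delta_j$.*

*(a) If $|I_j|=2^j$, then $\mathrm{dis}(f)\le10\Delta$.*

*(b) If the lengths are equal, then $\mathrm{dis}(f)\le\mathrm{dis}(\bar f)+16\Delta$, where the bar denotes averaging over each $I_j$.*

*Proof.* Let $u_j$ be the sorted version of $f|_{I_j\cup I_{j+1}}$. For $1\le j\le J$, choose $t_j\in I_j$ with

$$\gamma_j:=|u_{j-1}(t_j)-u_j(t_j)|\le(\Delta_{j-1}+\Delta_j)/|I_j|.$$

Let $u$ start as $u_0$ and switch to $u_j$ at $t_j$. Then $\|u-f\|_1\le\Delta$ and $\sum_j\gamma_j|I_j|\le2\Delta$. The function $u$ increases only on entering some $t_j$, and there by at most $\gamma_j$.

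(a) For each $j$, add $\gamma_j$ to $u$ at the fewer than $2|I_j|$ points before $t_j$. The result is monotone and within $5\Delta$ of $f$.

(b) Sorting commutes with thresholding, so $\mathrm{dis}(u)=\int\mathrm{dis}(\mathbf 1[u>\theta])\,d\theta$. Let $\mathbf 1[u>\theta]$ have $A(\theta)$ ascents. If $A(\theta)=0$, its disorder is zero. Otherwise it changes value at most $3A(\theta)$ times, so it differs from $\mathbf 1[\bar u>\theta]$ on at most $3A(\theta)$ intervals. Since $\int A\le\sum_j\gamma_j$, we get $\mathrm{dis}(u)\le\mathrm{dis}(\bar u)+12\Delta$. Replacing $u,\bar u$ by $f,\bar f$ costs $4\Delta$. ∎

## 3. DETECTING SMALL VIOLATIONS

We will compare points $z,y$ of a line with weight $1/|z-y|$. The next two lemmas show that these weights are large enough to witness disorder, and small enough that a monotone function has little weight on gaps of any one size.

**Lemma 5.** *For every $f$ on an interval, there is a partition into subintervals $A$ such that*

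$$\mathrm{dis}(f)\le16\sum_A\frac1{|A|}\sum_{z<y\text{ in }A}(f(y)-f(z))^+.$$

*Proof.* Cut where the partial sums of $f$ touch their least concave majorant. The means of the pieces are non-increasing. Within a piece, prefix averages are at most the mean and suffix averages are at least the mean.

Fix a piece $A$, subtract its mean, and let $Q$ be its inner sum. Split $A$ into a prefix $A'$ of $\lceil|A|/2\rceil$ points and the remainder $A''$. For $z\in A'$, averaging over the suffix starting at $z$ gives

$$-f(z)\le\frac2{|A|}\sum_{y\in A,\,y>z}(f(y)-f(z))^+.$$

As $f(A')\le0$, we get $\sum_{A'}|f|\le2\sum_{A'}(-f)^+\le4Q/|A|$. The symmetric argument applies to $A''$. Finally, $\mathrm{dis}(f)$ is at most twice the distance from $f$ to the function formed by the means. ∎

For $\rho>0$, define

$$H_\rho(z)=\sum_{y\ne z}\frac1{|z-y|}\min\left(\frac{|f(z)-f(y)|}{\rho},\frac{\rho}{|f(z)-f(y)|}\right),$$

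where $y$ runs over the lines through $z$.

**Lemma 6.** *If $f$ is monotone on a box $W$, then $\sum_{z\in W}H_\rho(z)^{d+1}\lesssim|W|$.*

*Proof.* It suffices to treat one line $I$ and the points $y>z$. Let $F_\theta(z)$ be the sum of $1/(y-z)$ over those $y$ with $\theta\le f(z)-f(y)<2\theta$.

The sets $A_i=\{z:\lfloor f(z)/\theta\rfloor=i\}$ are consecutive intervals. For $z\in A_i$, the relevant $y$ lie in $A_{i-1}\cup A_{i-2}$. Put $w_i=|A_i|+|A_{i-1}|+|A_{i-2}|$. If $z$ is the $v$-th point from the right end of $A_i$, then $F_\theta(z)\le1+\ln(w_i/v)$. Hence

$$\sum_zF_\theta(z)^{d+1}\le\sum_iw_i\int_0^1(1+\ln(1/x))^{d+1}dx\lesssim|I|.$$

The part of $H_\rho$ in question is at most $\sum_{j\in\mathbb Z}2^{1-|j|}F_{2^j\rho}$. Apply Minkowski's inequality. ∎

**The amplifier.** Define polynomials in $x_0,x_1,\dots$ by

$$A_0=1,\qquad A_{j+1}=A_j\,h_j(A_jx_j),\qquad h_j(y)=(1-2^{-j-1})(3-4y)^2+2^{-j-1}.$$

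The *majorant* of a polynomial is obtained by replacing its coefficients by their absolute values.

**Lemma 7.** *The polynomial $A_r$ is everywhere positive and has degree $3^r-1$. Moreover:*

*(a) If $1\ge x_0\ge\dots\ge x_r\ge0$, then $A_r\le9^r$ and $A_rx_r\le1$.*

*(b) For all real arguments, $1/A_r\le300\cdot9^{-r}\big(1+\sum_{j<r}18^jx_j^+\big)$.*

*(c) For a constant $\Gamma\ge1$, the majorant of $A_r$ at $x_j=2\Gamma^j$ is $e^{O(3^r)}$.*

*Proof.* Positivity and the degree follow from the recursion.

(a) On $[0,1]$ we have $h_j\le9$. We also have $yh_j(y)\le1$, because $y(3-4y)^2=\sin^23\theta$ when $y=\sin^2\theta$. By induction, $A_{j+1}x_{j+1}\le A_{j+1}x_j\le1$.

(b) Put $e_j=2^{-j-1}$. Then

$$\frac1{h_j(y)}\le\frac1{9(1-e_j)}+\frac{4y^+}{e_j}.$$

This is immediate for $y\le0$ and for $y\ge1/4$. In between, convexity gives $(3-4y)^{-2}\le(1+5y)/9$. Thus $u_j=9^j/A_j$ satisfies $u_{j+1}\le u_j/(1-e_j)+72\cdot18^jx_j^+$. Now use $\prod_j(1-e_j)>1/4$.

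(c) The majorant values satisfy $a_0=1$ and $a_{j+1}\le121\Gamma^{2j}a_j^3$. So $\ln a_r\le\sum_{j<r}3^{r-1-j}\ln(121\Gamma^{2j})=O(3^r)$. ∎

**A clipped product.** Inside cells, we replace collision counts by a statistic with exponential tails.

**Lemma 8.** *Let $\xi,\xi'$ be independent copies of the difference of independent $\mathrm{Poi}(a)$ and $\mathrm{Poi}(b)$ variables. Suppose $\sigma\ge1$, $0<w\le1$, $\alpha\le1/8$ and $2\min(a,b)\le\alpha\sigma^2$. Let $\psi$ be $w\xi/\sigma$ clipped to $[-1,1]$, and put*

$$\chi=\psi\xi'/\sigma,\qquad x=|a-b|/\sigma,\qquad\Delta=\min(wx^2,x).$$

*There are absolute constants $c,C>0$ such that, for $0\le\theta\le c$,*

$$\ln\mathbb Ee^{-\theta\chi}\le-c\theta\Delta+C\theta^2\alpha^2,\qquad\ln\mathbb Ee^{\theta\chi}\le C\theta\Delta+C\theta^2\alpha^2.$$

*Proof.* By symmetry assume $a\ge b$, and put $q=(a+b)/\sigma^2\le\alpha+x$. Lemma 2(b) gives

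$$\mathbb E[e^{\pm\theta\chi}\mid\xi]\le e^{F_\pm},\qquad F_\pm=\pm\theta x\psi+\theta^2q\psi^2.$$

*Case $wx\le100$.* Here $\Delta=\Theta(wx^2)$. Write $\xi=\xi_0+Z$, where $\xi_0$ is symmetric with variance $2b$ and $Z\sim\mathrm{Poi}(x\sigma)$ is independent of it. The clipped value of $w\xi_0/\sigma$ has mean zero. Adding $Z$ raises it by an amount in $[0,wZ/\sigma]$. When $|\xi_0|\le\sigma/2$, which has probability at least $1/2$, the rise is at least $(1-e^{-wZ/\sigma})/2$. Hence

$$(1-e^{-wx/2})/4\le\mathbb E\psi\le wx.$$

Also $\mathbb E\psi^2\le w^2(q+x^2)$. As a function of $\xi$, $F_\pm$ has Lipschitz constant at most $(\theta x+2\theta^2q)w/\sigma\le1$. Lemma 2(b) yields

$$\ln\mathbb Ee^{F_\pm}\le\pm\theta x\,\mathbb E\psi+O\big(\theta^2w^2q(q+x^2+q^2)\big).$$

Since $wq\le101$, the last term is $O(\theta^2(\alpha^2+wx^2))$. Both claims follow for small $c$.

*Case $wx>100$.* Here $\Delta=x>100$ and $q\le2x$, so $F_+\le2\theta x$. Lemma 2(b), applied to $-\xi/(8\sigma)$, gives $\Pr[\psi<1]\le\Pr[\xi<x\sigma/2]\le e^{-x/32}$. Thus $\mathbb Ee^{-x\psi/64}\le2e^{-x/64}\le e^{-x/128}$. For $\theta\le1/64$, Jensen's inequality gives $\mathbb Ee^{-\theta x\psi}\le e^{-\theta x/2}$. Therefore $\ln\mathbb Ee^{F_-}\le-\theta x/4$. ∎

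## 4. MONOTONICITY WITH HIGH CONFIDENCE

We build an algorithm that passes monotone distributions and fails those with $\mathrm{dis}(p)>C\epsilon$. By Lemma 3 this suffices, since dividing $\epsilon$ by $C$ changes $m^*$ by a constant factor.

If $G$ is bounded by a constant, Lemma 2(c) lets us estimate $\mathrm{dis}(p)$ directly from $O(\ell/\epsilon^2)$ samples. So assume that $G$ is sufficiently large.

### 4.1 Windows, cells and envelopes

**Parameters.** Let $B=2^{22}$, $\Gamma=B^{d/2}$ and $r=\lfloor\log_3(c_0L)\rfloor$. The small constant $c_0$ is fixed in Lemma 12. Thus $9^r=\Theta(L^2)$ and $B^r=L^{O(1)}$.

Let $k$ be the least power of two with

$$k\ge\max\{1/(\epsilon L^2),\ nG^{-2/(3d)}\},$$

and let $\kappa=\min(k,n)$. Let $P$ be the largest power of two not exceeding $G^{1/(8d)}$. As $G\le2N$, we have $\kappa\gtrsim G^{1/(3d)}$, and so $P\le\kappa$.

**Windows.** Extend $p$ by zero to all points with positive coordinates, and put $J=\lfloor\log_2n\rfloor$. A *window* is a box

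$$W=\prod_a[2^{j_a},2^{j_a+2}),\qquad0\le j_a\le J.$$

Each point lies in at most $2^d$ windows. Lemma 4(a) gives

$$\mathrm{dis}(p)\le10\sum_W\mathrm{dis}(p|_W).\tag{1}$$

Put $M_W=\prod_a3\min(2^{j_a},k)$ and $M=\sum_WM_W$. Then

$$\kappa^d\le M\lesssim(k\ln(1+n/k))^d\lesssim K^d+NG^{-2/3}L^d.$$

Our basic sample size is

$$m=\epsilon^{-2}\big(\sqrt{N\ell}+M/L^3\big)=O(m^*).$$

It satisfies

$$\sqrt{\ell/m}\lesssim\epsilon G^{-1/4},\qquad\kappa^d/m\le\epsilon^2L^3,\qquad\kappa^d/m\le G^{-\Omega(1)}.\tag{2}$$

To see the last bound, note that if the first term in the definition of $k$ is the larger, then $\epsilon\lesssim G^{-1/(3d)}$. Otherwise $\kappa^d\lesssim NG^{-2/3}$, while $m\ge NG^{-1/2}$.

Call a quantity *negligible* if it is at most $\epsilon G^{-\Omega(1)}$. Multiplying by $L^{O(1)}$ preserves this property.

The *depth* of $W$ is $i_W=dJ-\sum_aj_a$. We have $|W|=\Theta(N2^{-i_W})$, and at most $(i+1)^d$ windows have depth at most $i$. Put $\ell_W=(C_1+i_W)\ell$. An event concerning $W$ is *likely* if it fails with probability $O(e^{-\ell_W})$, with an implied constant independent of $C_1$. We use $O(1)$ such events per window. For a suitable constant $C_1$, they all hold with probability at least $1-\delta/2$.

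Call $W$ *large* if $|W|\ge\ell_W$, and *small* otherwise. Large windows have depth $O(L)$. Hence there are $O(L^d)$ of them, and each has $\ell_W=O(\ell L)$. The small windows have total size $O(\ell L^{d+1})$, as one sees by summing separately over depths below and above $2L$.

**Heights.** For a large window, put $c_a=\lceil2^{j_a-1}\rceil$ and $Q_W=\prod_a(c_a/2,c_a]$. Draw $\lceil m\rceil$ samples, let $\pi_W$ be the fraction that fall in $Q_W$, and set

$$\mu=12^d(\pi_W+L^{-d}),\qquad h=\mu/|W|.$$

Each point lies in at most $2^d$ of the sets $Q_W$, so $\sum_W\mu=O(1)$ always. By Hoeffding's inequality, it is likely that $p(Q_W)\le\pi_W+L^{-d}$. Since $|Q_W|\ge12^{-d}|W|$, a monotone $p$ then satisfies $p(z)\le h$ for all $z\ge(c_1,\dots,c_d)$.

We condition on the heights. *The monotone case* means that $p$ is monotone and obeys this bound.

**Cells.** Fix a large window $W$ until Section 4.5. For $0\le i\le r$, the *level-$i$ cells* form the grid, aligned with $W$, whose side in direction $a$ is $\max(1,2^{j_a}/(kB^i))$. Level-$r$ cells are called *fine*. The window contains $M_W$ level-$0$ cells, each of size $n_0=|W|/M_W$. By (2) and $\mu\ge L^{-d}$, every cell $C$ satisfies

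$$mh|C|\ge m\mu/(M_WB^{rd})>4L.\tag{3}$$

Let $v_i$ be the vector of level-$i$ side lengths, with each entry equal to $1$ replaced by $0$. For a box $V\subseteq W$, let $V^+$ be $V$ extended by $v_0$ on both sides. In the monotone case, $p\le h$ on $W^+$.

For $z\in W$, let $f(z)$ be the average of $p$ over the fine cell of $z$. If $C$ is the level-$i$ cell of $z$, let $f_i^\uparrow(z)$ and $f_i^\downarrow(z)$ be the averages of $p$ over $C-v_i$ and $C+v_i$. For $i>r$, put $f_i^\uparrow=f_i^\downarrow=f$.

Moving the endpoints of a box upward cannot increase the average of a monotone function. So for monotone $p$,

$$f_0^\uparrow\ge f_1^\uparrow\ge\dots\ge f\ge\dots\ge f_1^\downarrow\ge f_0^\downarrow,\qquad f_r^\uparrow\ge p\ge f_r^\downarrow.\tag{4}$$

Define the noise levels and the error budget of $W$ by

$$\nu_i=16\,\Gamma^i\sqrt{\frac{hL}{mn_0}},\qquad\beta=\epsilon L^2\mu+\nu_0|W|,\qquad\omega=\frac{\sqrt{|W|\ell_W}}m,\qquad\epsilon_W=\frac\beta{L^2}+\sqrt\omega.$$

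Negligible quantities are at most $\beta/L^2$. We have $\nu_0|W|=16\sqrt{\mu M_WL/m}$, so Cauchy–Schwarz gives $\sum_W\beta\lesssim\epsilon L^2$. Also $\sqrt\omega\lesssim\epsilon\,((C_1+i_W)2^{-i_W})^{1/4}$. Hence

$$\sum_{W\text{ large}}\epsilon_W\lesssim\epsilon.\tag{5}$$

In the monotone case, for $i\le r$,

$$\sum_{z\in W}(f_i^\uparrow-f_i^\downarrow)(z)=p(W-v_i)-p(W+v_i)\le\frac{d\mu}{kB^i}\le d\beta B^{-i}.\tag{6}$$

### 4.2 Empirical estimates

**The survey.** Take a fresh sample of mean $m$. Let $\hat f,\hat f_0^\uparrow,\hat f_0^\downarrow$ be the empirical averages, each capped at $9h$, and put

$$b=(\hat f_0^\uparrow-\hat f_0^\downarrow)^++2\beta/|W|.$$

The survey *fails* if either of the following occurs:

- More than $16\ell_W$ sample points lie in fine cells $C\subseteq W$ with $\hat p(C)>4h|C|$.
- $\sum_{z\in W}b(z)>(d+5)\beta$.

A fine cell of $W$ is *heavy* if $f>9h$ on it.

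**Lemma 9.** *It is likely that both of the following hold.*

*(a) In the monotone case, the survey does not fail, and $\beta\sum_{z\in W}(p-f)^2/b\lesssim\epsilon_W^2$.*

*(b) For any $p$, if the survey does not fail, then the heavy cells have total mass $O(\ell_W/m)$, and $\sum_{z\in W}(|\hat f-f|-\nu_r)^+$ is negligible.*

*Proof.* Let $Y_C=m(\sqrt{\hat p(C)}-\sqrt{p(C)})^2$, and call $C$ *bad* if $Y_C>4L$. Lemma 2(a) gives $\mathbb E[e^{Y_C/2};\,C\text{ bad}]\le4G^{-2}$. For $O(N)$ disjoint cells, therefore,

$$\mathbb E\exp\Big(\tfrac12\sum_{C\text{ bad}}Y_C\Big)\le e^{O(N/G^2)}\le e^\ell.$$

So it is likely that $\sum_{C\text{ bad}}Y_C\le4\ell_W$, both for the level-$0$ cells of $W^+$ and for the fine cells of $W$.

If $p(C)\le9h|C|$, the capped average over $C$ has error at most $6\sqrt{hY_C/(m|C|)}$. For a level-$i$ cell that is not bad, this is at most $\nu_i$. Let $\mathcal E$ equal this error bound on bad cells and zero elsewhere. At either of the two levels,

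$$\|\mathcal E\|_1\lesssim\sqrt{|W|}\,\|\mathcal E\|_2\lesssim\sqrt{\mu\ell_W/m},\tag{7}$$

which is negligible.

(a) A cell with $\hat p(C)>4h|C|$ has $Y_C\ge m\hat p(C)/4$, and is bad by (3). Such cells thus hold at most $16\ell_W$ sample points.

The error in $\hat f_0^\uparrow-\hat f_0^\downarrow$ is at most $2\nu_0+\mathcal E'$, where $\mathcal E'$ is a sum of two translates of $\mathcal E$ and also obeys (7). With (6), this gives $\sum b\le(d+5)\beta$. With (4), it gives $|p-f|\le b+\mathcal E'$. Considering whether $\mathcal E'\le b$, we find

$$\beta(p-f)^2/b\le2\beta|p-f|+2|W|\mathcal E'^2.$$

Sum this, using (7), $\|p-f\|_1\le d\beta B^{-r}$ on $W$, and $B^{-r}\lesssim L^{-4}$.

(b) Let $C$ be heavy. If $\hat p(C)>\frac49p(C)$, its sample points are counted by the survey. Otherwise $Y_C\ge mp(C)/9$, and $C$ is bad. This bounds the heavy mass. On heavy cells $|\hat f-f|\le f$, and on the other cells (7) applies. ∎

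**Blocks.** Divide side $a$ of $W$ into *segments*, each made of $\min(P,2^{j_a},k)$ level-$0$ intervals. A *block* is a box each of whose sides is a union of two adjacent segments. All blocks $V$ have the same size, and each point lies in at most $2^d$ of them. Their number $t$ satisfies

$$t\le(3\kappa/P)^d,\qquad t|V|\lesssim|W|,\qquad|V|\le(2P)^dn_0.\tag{8}$$

An *$a$-strip* is the product of a segment in direction $a$ with fine intervals in the other directions. Let $f^{(a)}$ be obtained by averaging $p$ over the $a$-strips, and let $\hat f^{(a)}$ be its uncapped empirical version. Put $\tau=2d\nu_r|V|$ and

$$T_1=\sum_a\mathrm{dis}_a(\hat f^{(a)})+\sum_V\big(\mathrm{dis}(\hat f|_V)-\tau\big)^+.$$

**Lemma 10.** *It is likely that $T_1\lesssim\epsilon_W$ in the monotone case, and that for any $p$, unless the survey fails,*

$$\mathrm{dis}(f)\lesssim T_1+\sum_V\min(\mathrm{dis}(f|_V),\tau)+\epsilon_W.$$

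*Proof.* There are at most $L^{O(1)}\kappa^d/P$ strips. By Lemma 2(c) and (2), it is likely that each $\|\hat f^{(a)}-f^{(a)}\|_1$ is negligible. By Lemma 9(b), $|\mathrm{dis}(\hat f|_V)-\mathrm{dis}(f|_V)|\le\tau+e_V$ with $\sum_Ve_V$ negligible.

If $p$ is monotone, so are $f$ and $f^{(a)}$, which gives the first claim. For the second, Lemma 4(b) gives

$$\mathrm{dis}(f)\le\sum_a\mathrm{dis}_a(f^{(a)})+16\sum_V\mathrm{dis}(f|_V),$$

and $\mathrm{dis}(f|_V)\le\min(\mathrm{dis}(f|_V),2\tau)+(\mathrm{dis}(\hat f|_V)-\tau)^++e_V$. ∎

### 4.3 Disorder inside a block

**The pilot.** Take a fresh sample of mean $m$, and put $\eta=2\sqrt{L/m}$. A *pilot* for a block $V$ is a monotone function $\tilde p:V^+\to[0,h]$ such that

$$|\sqrt{\tilde p(C)}-\sqrt{\hat p(C)}|\le\eta$$

for all cells $C\subseteq V^+$ of all levels. We look for one by linear programming, using only the sample points in $V^+$. A tilde marks quantities computed from $\tilde p$. They obey (4) on $V$.

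Call $V$ *accurate* if $|\sqrt{p(C)}-\sqrt{\hat p(C)}|\le\eta$ for all these cells. There are at most $L^{O(1)}P^d\le G$ of them, so $V$ is accurate with probability at least $1-2G^{-3}$. In the monotone case an accurate block has a pilot, since $p$ is one.

Suppose that $V$ is accurate and has a pilot. By (3), $\eta^2\le h|C|$, and so $p(C)\le9h|C|$. For each level-$i$ cell it follows that

$$|p(C)-\tilde p(C)|/|C|\le8\eta\sqrt{h/|C|}\le\nu_i.\tag{9}$$

In a new sample of mean $m/L$, the empirical average over $C$ also has standard deviation at most $\nu_i$.

**The polynomial.** For $z\in V$, let $s(z)\le r+1$ be the least $i$ with $\tilde f_i^\uparrow(z)-\tilde f_i^\downarrow(z)\le3\nu_i$. For a pair $z<y$ on a line of $V$, define

$$s=\max(s(z),s(y)),\qquad g=f(z)-f(y),\qquad R=\tilde g+8\nu_s,\qquad\rho_s=9^{-r}\nu_s,$$

$$x_j=\frac{f^\uparrow_{s+j}(z)-f^\downarrow_{s+j}(y)}R,\qquad A=\frac{A_r(x_0,\dots,x_{r-1})}R,\qquad\phi_{zy}=\rho_s^2\,g^2A^3.$$

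The term $\phi_{zy}$ can miss a violation when the envelopes are far from $f$. We charge for that with

$$\Lambda(z)=\nu_{s(z)}+\nu_{s(z)}^{-3}\sum_{i=s(z)}^r2^{21i}\Big[(f_i^\uparrow-f)^4+(f-f_i^\downarrow)^4\Big](z).$$

Set

$$Z_V=\sum_{z<y}\frac{\phi_{zy}}{|z-y|}+9^{-r}\sum_{z\in V}\Lambda(z).$$

Given the pilot, $Z_V$ is a polynomial of degree less than $3^{r+1}$ in the linear forms $g$, $x_j$, $f_i^\uparrow-f$ and $f-f_i^\downarrow$ of $p$. Draw $3^{r+1}$ independent *batches*, each a sample of mean $m/L$. In each monomial, replace the $i$-th factor by its empirical value in batch $i$. This gives an unbiased estimate $\hat Z_V$.

**Lemma 11.** *Suppose that $V$ is accurate and has a pilot.*

*(a) For any $p$, $\mathrm{dis}(f|_V)\lesssim Z_V$.*

*(b) In the monotone case, $Z_V\le\sum_{z\in V}\zeta(z)$. Here $\zeta\ge0$ depends on neither $V$ nor the pilot, and $\sum_{z\in W}\zeta(z)\lesssim\epsilon_W$.*

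*(c) For any $p$, the variance of $\hat Z_V$ over the batches is at most $\varsigma^2:=e^{O(3^r)}L^3h|V|/m$. The implied constant does not depend on $c_0$.*

*Proof.* (a) Consider a pair with $g<0$. Put

$$u_i=|f_i^\uparrow(z)-f(z)|+|f(y)-f_i^\downarrow(y)|,\qquad\Xi=1+\nu_s^{-1}\sum_{i=s}^r18^iu_i.$$

Then $Rx_j^+\le u_{s+j}$. By (4) for the pilot and by (9), $\tilde g\le Rx_0+2\nu_s$, so $R\le u_s+10\nu_s$. Lemma 7(b) now gives $1/A\lesssim\rho_s\Xi$. Hence $g^2\lesssim\phi_{zy}\,\rho_s\Xi^3$.

Since $\sum_i18^iu_i\le2\max_i36^iu_i$ and $36^4<2^{21}$, we have

$$\nu_s\Xi^3\le\nu_s\Xi^4\lesssim\Lambda(z)+\Lambda(y).$$

The arithmetic–geometric mean inequality therefore gives

$$(-g)^+\lesssim\phi_{zy}+9^{-r}(\Lambda(z)+\Lambda(y)).$$

This is trivially true when $g\ge0$ as well. Insert it in Lemma 5 on each line. The weight of a pair there is at most $1/|z-y|$, and the weights at any one point sum to at most $1$.

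(b) By the choice of $s$, and by (4) and (9), we have $1\ge x_0\ge\dots\ge x_r\ge g/R\ge0$. Lemma 7(a) gives $A\le1/\rho_s$ and $Ag\le1$. Thus

$$\phi_{zy}\le\rho_s\min(g/\rho_s,\ \rho_s/g).$$

Let $E_0=W$, and for $1\le i\le r+1$ let

$$E_i=\{z\in W:f_{i-1}^\uparrow(z)-f_{i-1}^\downarrow(z)>\nu_{i-1}\}.$$

By (9), $z\in E_{s(z)}$. Moreover, $f_i^\uparrow(z)-f_i^\downarrow(z)\le5\nu_{s(z)}$ for $i\ge s(z)$. Charge each pair to an endpoint that attains $s$. This shows that we may take

$$\zeta(z)=9^{-r}\Big[\sum_{i:\,z\in E_i}\nu_i(1+H_{\rho_i}(z))+125\sum_{i\le r}2^{21i}(f_i^\uparrow-f_i^\downarrow)(z)\Big].$$

By (6) and $B=2^{22}$, the second sum totals $O(\beta)$ over $W$. For the first, (6) gives $\nu_i|E_i|\lesssim\beta B^{-i}$, and we also have $\nu_i|W|\le\beta B^{id/2}$. Hölder's inequality and Lemma 6 yield

$$\nu_i\sum_{z\in E_i}(1+H_{\rho_i}(z))\lesssim(\nu_i|E_i|)^{\frac d{d+1}}(\nu_i|W|)^{\frac1{d+1}}\lesssim\beta B^{-i/4}.$$

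So $\sum_{z\in W}\zeta(z)\lesssim9^{-r}\beta\lesssim\epsilon_W$.

(c) The batches are independent. Hence the root mean square of the estimate of a polynomial is at most its majorant, evaluated at the root mean squares of the estimated forms.

By (9), $|Rx_j|\le\tilde g+6\nu_s+2\nu_{s+j}\le R\Gamma^j$. The estimate of $Rx_j$ has standard deviation at most $2\nu_{s+j}\le R\Gamma^j$. So the estimate of $x_j$ has root mean square at most $2\Gamma^j$. The corresponding bounds are $R\Gamma^r$ for $g$, and $7\nu_r$ for each form in $\Lambda(z)$. Now use Lemma 7(c) and $\rho_s\le\min(R,\nu_{r+1})$. The estimates of $\phi_{zy}$ and $\Lambda(z)$ all have root mean square at most $\nu_0e^{O(3^r)}$.

Each of these terms uses only sample points in the level-$0$ cells equal or adjacent to those of its endpoints. It is therefore independent of every term that has no endpoint in a certain set of $O(n_0)$ points. Block sides are at most $2PG$, so the coefficients in $Z_V$ of the terms at one point sum to $O(L)$. Summing covariances,

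$$\operatorname{Var}\hat Z_V\le\nu_0^2e^{O(3^r)}\cdot O(|V|L)\cdot O(n_0L)=e^{O(3^r)}L^3h|V|/m.\qquad∎$$

Let $T_V$ be $\hat Z_V$ clipped to $[0,\tau]$. If $V$ has no pilot, let $T_V=\tau$. Put $T_2=\sum_VT_V$.

**Lemma 12.** *It is likely that $\sum_V\min(\mathrm{dis}(f|_V),\tau)\lesssim T_2+\epsilon_W$, and that $T_2\lesssim\epsilon_W$ in the monotone case.*

*Proof.* By (8) and (2),

$$t\varsigma\le e^{O(3^r)}L^{3/2}\sqrt{t/m}\le e^{O(3^r)}L^3\epsilon P^{-1/2}.$$

Fix $c_0$ so small that the factor $e^{O(3^r)}$ is at most $P^{1/4}$. Then $t\varsigma$ is negligible. So is $G^{-3}t\tau$, because $t\tau\lesssim\nu_r|W|\le L^{O(1)}\epsilon$.

Parts (a) and (c) of Lemma 11 give $\min(\mathrm{dis}(f|_V),\tau)\lesssim\mathbb ET_V+\varsigma$. In the monotone case, parts (b) and (c) give

$$\mathbb ET_V\le\sum_{z\in V}\zeta(z)+\varsigma+2G^{-3}\tau.$$

Both claims thus hold with $\mathbb ET_2$ in place of $T_2$.

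The blocks split into $4^d$ classes, within each of which the sets $V^+$ are disjoint and the $T_V$ are independent. By Hoeffding's inequality, (8) and (2), it is likely that

$$|T_2-\mathbb ET_2|\lesssim\tau\sqrt{t\ell_W}\le L^{O(1)}\sqrt{P^d\ell/m}\le L^{O(1)}\epsilon G^{1/16-1/4}.$$

This is negligible. ∎

### 4.4 Flatness inside the cells

Moving each sample point in $W$ to a uniformly random point of its fine cell turns Poisson counts for $p$ into Poisson counts for $f$. So four fresh samples of mean $m$ give, independently for each $z\in W$, variables $\xi,\xi'$ as in Lemma 8, with Poisson means $mp(z)$ and $mf(z)$. Take

$$\sigma^2=1+144mh,\qquad\alpha=18mh/\sigma^2,\qquad w_z=\frac{\beta}{|W|\,b(z)}.$$

Write $\chi_z,x_z,\Delta_z$ for the quantities of that lemma. Its hypotheses hold outside the heavy cells. Define

$$S=\sum_{z\in W}\chi_z,\qquad\Phi(y)=\frac\sigma m\big(y+\sqrt{|W|y}\big),\qquad T_3=\Phi(S^+).$$

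**Lemma 13.** *It is likely that $T_3\lesssim\epsilon_W$ in the monotone case, and that for any $p$, unless the survey fails, $\|p|_W-f\|_1\lesssim T_3+\epsilon_W$.*

*Proof.* Condition on a survey that does not fail and satisfies Lemma 9. The heavy cells contribute a negligible amount to $\|p|_W-f\|_1$. Their contribution to $S$ is bounded in absolute value by a Poisson variable of mean $O(\ell_W)$, so it is likely to be $O(\ell_W)$.

Let $\Delta$ be the sum of $\Delta_z$ over the other points, and let $\vartheta=\alpha\sqrt{|W|\ell_W}+\ell_W$. Apply Lemma 8 and Markov's inequality with $\theta=c\min(1,\sqrt{\ell_W/|W|}/\alpha)$. It is likely that

$$\Delta\lesssim S^++\vartheta,\qquad S^+\lesssim\Delta+\vartheta.$$

The function $\Phi$ is increasing and subadditive. Since $\ell_W\le|W|$ and $\mu,\omega=O(1)$,

$$\Phi(\vartheta)^2\lesssim\sigma^2|W|\vartheta/m^2=18\mu\omega+\omega^2+144\mu\ell_W/m\lesssim\omega\le\epsilon_W^2.$$

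Hence $\Phi(\Delta)\lesssim T_3+\epsilon_W$ and $T_3\lesssim\Phi(\Delta)+\epsilon_W$.

We have $x_z\le\Delta_z+\sqrt{\Delta_z/w_z}$, and the survey guarantees $\sum_z1/w_z\lesssim|W|$. By Cauchy–Schwarz, the points outside heavy cells contribute $(\sigma/m)\sum x_z\lesssim\Phi(\Delta)$ to $\|p|_W-f\|_1$. This proves the second claim.

In the monotone case, (4), (6) and Lemma 9(a) give

$$\Phi(\Delta)\le\|p|_W-f\|_1+\Big(\beta\sum_{z\in W}(p-f)^2/b\Big)^{1/2}\lesssim\epsilon_W.\qquad∎$$

### 4.5 The algorithm

Each sample described above is drawn once and shared by all windows.

**Algorithm ConfidentMonotonicity**

1. From a sample of mean $m$, compute $T_0=\sum_{W\text{ small}}\mathrm{dis}(\hat p|_W)$.
2. Compute the heights of the large windows.
3. Survey each large window. Output FAIL if any survey fails.
4. Compute $T_1,T_2,T_3$ for each large window.
5. Output PASS if $T_0+\sum_{W\text{ large}}(T_1+T_2+T_3)\le C_2\epsilon$, and FAIL otherwise.

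**Theorem 14.** *For every fixed $d$, and all $n\ge2$ and $0<\epsilon,\delta\le1/3$, there is an $(\epsilon,\delta)$-tester for monotonicity on $[n]^d$ that uses $O(m^*)$ samples.*

*Proof.* The algorithm uses $O(1)$ samples of mean $O(m)$, and $O(L)$ batches of mean $m/L$. As $m\ge\ell$, a cutoff at $O(m)$ draws is reached with probability at most $\delta/4$.

The small windows have total size $O(\ell L^{d+1})$. By Lemma 2(c) and (2), $T_0$ is within $\epsilon$ of $\sum_{W\text{ small}}\mathrm{dis}(p|_W)$, except with probability $\delta/4$. Assume this, together with all the likely events.

If $p$ is monotone, no survey fails. By Lemmas 10, 12 and 13 and by (5), the sum in Step 5 is $O(\epsilon)$. Choose $C_2$ so that the algorithm outputs PASS.

Conversely, suppose that the algorithm outputs PASS. For each large window, the same lemmas give

$$\mathrm{dis}(p|_W)\le\mathrm{dis}(f)+2d\|p|_W-f\|_1\lesssim T_1+T_2+T_3+\epsilon_W.$$

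By (1) and (5), $\mathrm{dis}(p)=O(\epsilon)$. Lemma 3 and a rescaling of $\epsilon$ complete the proof. ∎

### 4.6 Lower bound

**Theorem 15.** *For every fixed $d$, and all $n\ge2$ and $0<\epsilon,\delta\le1/3$, every $(\epsilon,\delta)$-tester for monotonicity on $[n]^d$ uses $\Omega(m^*)$ samples.*

*Proof.* Let $q$ be a distribution supported on disjoint boxes $C$ and constant on each. Suppose that each box has even length in the first direction. Given $0<\gamma\le1$ and numbers $y_C\in[-1,1]$, multiply $q$ by $1+\gamma y_C$ on the first half of $C$ and by $1-\gamma y_C$ on the second half.

The result is a distribution. Matching the two halves point by point shows that its distance from every monotone distribution is at least

$$\gamma\sum_Cq(C)(-y_C)^+.\tag{10}$$

For a sample of mean $m$, let $\mathcal L_y$ be the likelihood ratio of the data in $C$ under $y_C=y$, relative to $y_C=0$. The Poisson generating function gives

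$$\mathbb E_0[\mathcal L_y\mathcal L_{y'}]=\exp(mq(C)\gamma^2yy').\tag{11}$$

We also use a consequence of Cauchy–Schwarz. If an event has probability at most $1.1\delta$ under $\mathbb P_0$ and at least $1-1.2\delta$ under $\mathbb P_1$, then $\chi^2(\mathbb P_1\|\mathbb P_0)\ge1/(30\delta)$. In particular, $\ln(1+\chi^2)=\Omega(\ell)$.

*The term $\ell/\epsilon^2$.* Let $q$ be uniform on $[2\lfloor n/2\rfloor]^d$, a set of $N'=\Theta(N)$ points, and let the boxes be adjacent pairs. Take $\gamma=3\epsilon$ and every $y_C=-1$. For exactly $m_0$ samples, $1+\chi^2=(1+\gamma^2)^{m_0}$. So a tester needs $m_0=\Omega(\ell/\epsilon^2)$.

Since $K\le n$, this settles the case of bounded $G$, and we may assume that $G$ is large. It also shows that a sample of mean $m=O(m_0)$ suffices to run the tester with error at most $1.1\delta$.

*The term $\sqrt{N\ell}/\epsilon^2$.* As in [17, 10], keep $q$ and $\gamma$, and make the $y_C$ independent uniform signs. Then (10) exceeds $\epsilon$ except with probability $e^{-\Omega(N)}\le\delta/10$. By (11),

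$$1+\chi^2=\cosh(2m\gamma^2/N')^{N'/2}\le\exp(m^2\gamma^4/N').$$

Hence $m=\Omega(\sqrt{N\ell}/\epsilon^2)$.

*The term $K^d/(\epsilon^2L^3)$.* We may assume $K^d\ge\sqrt{N\ell}$. Then $K\ge\sqrt n$, so $\epsilon L^2\le\ln(1+nL^2)/\sqrt n$ is small. Put

$$D=\lceil6L\rceil,\qquad\gamma=9\epsilon D^2,\qquad k'=\min(\lfloor1/(4\gamma)\rfloor,\lfloor n/2\rfloor).$$

Lay out in $[n]$ a group of $k'$ intervals of length $2$, then $k'$ of length $4$, and so on, for as many complete groups as fit. The number of intervals is $K'=\Theta(k'\ln(1+n/k'))=\Theta(K)$.

Give the points of the $i$-th interval probability proportional to $2^{-i/k'}$. The masses of the intervals are then within a factor $2$ of one another. Let $q$ be the $d$-fold product of this distribution, and let the boxes be products of intervals, so that $q(C)\le(2/K')^d$. Since $(1+\gamma)/(1-\gamma)\le2^{1/k'}$, the perturbed distribution is monotone whenever all $y_C\in[0,1]$.

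We next construct two laws for $y_C$. Lagrange interpolation at the nodes $t_j=(1-\cos(j\pi/D))/2$, for $0\le j\le D$, gives

$$F(-D^{-2})=\sum_jc_jF(t_j)\qquad\text{whenever }\deg F\le D,$$

where $c_j$ has sign $(-1)^j$. Taking $F(y)=\mathsf T_D(1-2y)$, with $\mathsf T_D$ the Chebyshev polynomial, shows that

$$\sum_j|c_j|=\mathsf T_D(1+2D^{-2})\le\cosh2<4.$$

Let the first law put mass proportional to $c_j^+$ at $t_j$. Let the second put mass proportional to $(-c_j)^+$ at $t_j$, and to $1$ at $-D^{-2}$. The two normalizing constants are equal and less than $4$, and the first $D$ moments agree.

Draw the $y_C$ independently from one of these laws. The first always gives a monotone distribution. Under the second, Hoeffding's inequality shows that the boxes with $y_C=-D^{-2}$ have mass at least $1/8$, except with probability $e^{-\Omega(K^d)}\le\delta/10$. Then (10) is at least $9\epsilon/8$. So the tester's error probabilities on the two mixtures sum to at most $2.3\delta$.

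Suppose that $mq(C)\gamma^2\le D/(2e)$ for all $C$. By Cauchy–Schwarz, (11) and the matching moments, the squared $L_1$-distance between the two laws of the data in one box is at most

$$4\sum_{j>D}\frac{(mq(C)\gamma^2)^j}{j!}\le4\cdot2^{-D}.$$

Their total variation distance is thus at most $G^{-2}$. Coupling the boxes independently makes the entire samples equal with probability at least

$$(1-G^{-2})^N\ge\delta^{2/G}\ge\delta^{1/10}>2.3\delta.$$

This is a contradiction. Hence $m=\Omega(K^dD/\gamma^2)=\Omega(K^d/(\epsilon^2L^3))$. ∎

## 5. UNIMODAL DISTRIBUTIONS

A distribution on $[n]$ is *unimodal* if it is non-decreasing up to some point and non-increasing afterward. When $\delta\le1/n$, a union bound over all positions of the peak costs only a constant factor.

**Theorem 16.** *For $n\ge3$, $0<\epsilon\le1/24$ and $0<\delta\le1/n$, testing unimodality on $[n]$ has sample complexity $\Theta(m^*)$, with $d=1$.*

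*Proof.* Changing $n$, $\epsilon$ or $\ell$ by a constant factor changes $m^*$ by a constant factor.

For each $0\le c\le n$, extend $p$ by zero and define two distributions on $[n]$:

$$i\mapsto p(c+i)+p([1,c])/n,\qquad i\mapsto p(c+1-i)+p([c+1,n])/n.$$

A sample from either can be produced from one sample of $p$. Test all of them for monotonicity, reusing the samples, with distance $\epsilon/4$ and error $\delta/(2n+2)$. Output PASS if both tests pass for some $c$.

For a unimodal $p$, both distributions are monotone when $c$ is its peak. Conversely, suppose that both are $(\epsilon/4)$-monotone. Sorting $p$ upward on $[1,c]$ and downward on $[c+1,n]$ then moves it by at most $\epsilon$, and produces a unimodal distribution.

For the lower bound, take $p$ on $[n-1]$ and place an atom of mass $3/4$ in front of $p/4$. If $p$ is monotone, the result is unimodal. If the result is within $\epsilon$ of a unimodal distribution, that distribution peaks at the atom, and so $\mathrm{dis}(p)\le8\epsilon$. Now apply Lemma 3 and Theorem 15. ∎
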